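# On the Price of Asynchrony for Value Iteration in Connected MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much asynchronous Value Iteration loses on MDPs whose unique optimal policy is ergodic. With learning rate $\alpha$, no schedule of single-state updates guarantees more than a fraction $1-\alpha$ of the optimal average reward, and cyclic order attains this fraction. Uniformly random order on $n$ states can retain as little as $\exp(-\Theta(\sqrt{\alpha\log n}))$. Decreasing learning rates need $\Theta(1/\epsilon)$ sweeps, and under discounting the classical bound cannot be improved.

## 1 Introduction

Value Iteration (VI) solves a Markov decision process (MDP) by repeated Bellman backups, and its worst-case rate is the discount factor $\gamma$. Mustafin, Olshevsky and Paschalidis [1] showed that synchronous VI is faster when the optimal policy is unique and its chain is irreducible and aperiodic. On such *connected* MDPs convergence is geometric even at $\gamma=1$. Later synchronous results appear in [2, 3]. For the asynchronous algorithm, [1, Corollary 3.13] claims an $\epsilon$-optimal average-reward policy after $\mathcal O(\log(1/\epsilon))$ iterations, and the discounted case is left open.

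Some difficulties with asynchrony are known. Gauss–Seidel updates destroy the equal row sums behind span bounds (see [5]). Methods with asynchronous average-reward guarantees usually subtract an estimate of the gain [6, 7]. Closest to our work, Chen [8] shows that undiscounted Q-learning can approach a wrong limit, and Antrobius and Zhang [9] show that differential TD learning can diverge. Both effects come from unequal update frequencies. It is also known that maximizing over noisy estimates creates bias [10], which can be of order $\sqrt\alpha$ for a fixed problem with a small constant step size [11].

### 1.1 Motivation and contribution

We ask what the best possible asynchronous guarantee is. Our lower bounds hold with exact backups and equal update frequencies.

The average-reward claim of [1] turns out to be false. Its derivation drops a term $(1-\gamma^B)\min(V_0-V^*)$, where $B$ is a block length. But $V^*$ grows like $1/(1-\gamma)$, so this term does not vanish as $\gamma\to1$. With a constant learning rate, the fraction of the optimal gain that can be guaranteed is

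$$1-\alpha\ \text{ for the best schedule},\qquad\text{at most } R\Big((1+o(1))\ln\tfrac1{1-\alpha}\cdot\ln n\Big)\ \text{ for random order}.$$

Here $R$ is an explicit function with $e^{-\sqrt{2x}}\le R(x)\le e^{-\sqrt x}$. The second bound is attained by a policy that replays the run backwards.

We also obtain tight iteration bounds, which show an exponential separation already on three states. Passing from synchronous iterations to asynchronous sweeps changes the average-reward complexity from

$$\mathcal O\big(\log(1/\epsilon)\big)\quad\text{to}\quad\Theta(1/\epsilon),$$

even with the best learning rate in every sweep. For fixed $\alpha$, it changes the discounted complexity from

$$\mathcal O\Big(\log\frac1{\epsilon(1-\gamma)}\Big)\quad\text{to}\quad\Theta\Big(\frac1{1-\gamma}\log\frac1{\epsilon(1-\gamma)}\Big).$$

This answers the open case of [1] negatively.

## 2 Problem formulation

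An MDP has $n$ states, finitely many actions, rewards $r(s,a)\in[0,1]$ and transition rows $P_a(s)$. Its Bellman operator is

$$TV(s)=\max_a\,[\,r(s,a)+\gamma P_a(s)V\,],$$

where $\gamma=1$ stands for the average-reward criterion. We write $\mathrm{sp}(V)=\max V-\min V$, and $P^*$ for the transition matrix of the optimal policy.

For $\gamma=1$, let $g^\pi$ be the gain of policy $\pi$ from its worst initial state. A connected MDP has a constant optimal gain $g^*$ and a vector $h$ with $Th=h+g^*$, in which the optimal policy attains the maximum [4]. A policy is $\epsilon$-optimal if its gain, or its discounted value when $\gamma<1$, is within $\epsilon$ of the optimum at every state.

> **Algorithm 1: Asynchronous VI.** Start from $V_0=0$. At step $t$:
>
> 1. Choose a nonempty set of states $\mathcal S_t$.
> 2. Set $V_{t+1}(s)=(1-\alpha)V_t(s)+\alpha TV_t(s)$ for $s\in\mathcal S_t$, and keep the other values.
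>
> If stopped at time $t$, return a policy $\pi_t$ that is greedy for $V_t$.

Three kinds of schedule appear below.

- **Sweeps.** Time is divided into blocks in which every state is updated exactly once. The order may change between sweeps and may depend on the MDP and the iterates. A sweep is *sequential* if it updates one state per step.
- **Cyclic order.** The same sequential sweep is repeated.
- **Random order.** $\mathcal S_t=\{s_t\}$, where the $s_t$ are independent and uniform.

Sweeps satisfy the update-frequency assumption of [1].

Let $\rho_t=TV_t-V_t$. Induction gives $V_t\le V_{t+1}\le TV_t\le TV_{t+1}$, so values never decrease and $\rho_t\ge0$. For $\gamma=1$ we use the standard bounds [4, 12]

$$\min\rho_t\le g^{\pi_t}\le g^*\le\max\rho_t.\tag{1}$$

## 3 Main results

### 3.1 Constant learning rate

The first theorem covers every schedule that updates at most $b$ states at a time.

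**Theorem 3.1.** *Let $\gamma=1$, $\alpha\in(0,1]$, $1\le b<n-1$ and $\epsilon>0$. Put*

$$\theta=1-\alpha+\frac{\alpha b}{n-1}.$$

*(a) There is a connected $n$-state MDP with $g^*\ge1-\epsilon$ on which every sweep schedule with $|\mathcal S_t|\le b$ gives $g^{\pi_t}=\theta$ for all $t\ge0$.*

*(b) For every fixed sequence of sets with $|\mathcal S_t|\le b$, there is a connected $n$-state MDP with $g^*\ge1-\epsilon$ and $g^{\pi_t}\le\theta+\epsilon$ for infinitely many $t$.*

*Proof.* See Subsection 4.2.

In part (a) no stopping rule helps, because a better policy never appears. For $b=1$ the bound tends to $1-\alpha$ as $n$ grows. The next theorem shows that this constant is exact.

**Theorem 3.2.** *Let $\gamma=1$ and $\alpha\in(0,1)$. On every connected MDP, cyclic order satisfies*

$$g^{\pi_t}\ge(1-\alpha)g^*-\mathrm{sp}(V_{t+n}-V_t)/\alpha,$$

*and the last term tends to zero geometrically.*

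*Proof.* See Subsection 4.3.

### 3.2 Varying learning rate and discounting

Letting the learning rate decrease removes the loss, but it does not restore geometric convergence.

**Theorem 3.3.** *Let $\gamma=1$ and $0<\epsilon\le1/12$.*

*(a) There is a connected three-state MDP, with all entries of $P^*$ at least $1/12$, that has the following property. Under any sequential sweeps, with any learning rate $\alpha_k\in[0,1]$ in sweep $k$, the greedy policy after $k$ sweeps is not $\epsilon$-optimal whenever $k<1/(6\epsilon)-2$.*

*(b) If all entries of $P^*$ are at least $p>0$, then any sweeps with $\alpha_k=4/(pk+16/p)$, $k=0,1,\dots$, give a gain loss of at most $64/(p^3k)$ after $k\ge1$ sweeps.*

With discounting, a constant learning rate does converge, but connectedness does not improve the worst case.

**Theorem 3.4.** *Let $\gamma\in[0.9,1)$, $\alpha\in(0,1]$ and $0<80\epsilon(1-\gamma)\le\alpha$. There is a connected three-state MDP, with all entries of $P^*$ at least $1/12$, on which the greedy policy after any $k$ sequential sweeps is not $\epsilon$-optimal whenever*

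$$k\le\frac1{4\alpha(1-\gamma)}\ln\frac{\alpha}{80\epsilon(1-\gamma)}.$$

*Proofs.* See Subsection 4.4, which also shows that synchronous VI solves both examples in logarithmically many iterations.

On any discounted MDP, a sweep contracts $\|V-V^*\|_\infty$ by $1-\alpha(1-\gamma)$. Hence $\frac1{\alpha(1-\gamma)}\ln\frac2{\epsilon(1-\gamma)^2}$ sweeps always suffice. Theorem 3.4 matches this up to a constant factor for fixed $\alpha$, $\epsilon\le1$ and $\epsilon(1-\gamma)\to0$.

### 3.3 Random order

For $x>0$ define

$$R(x)=\frac{\ln(1+z)}z,\qquad\text{where $z>0$ solves}\quad\int_0^z\frac{\ln(1+v)}v\,dv-\ln(1+z)=x.$$

To state a matching guarantee, we use the nonstationary policy that Algorithm 1 actually evaluates. This *replay policy* reads the steps $j=t-1,\dots,0$ in reverse. Whenever $s_j$ is its current state, it plays $\pi_j(s_j)$ with probability $\alpha$. It skips all other entries, and stops when the list is exhausted.

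By induction, its expected total reward from $s$, given the schedule, is $V_t(s)$. Let $N_t(s)$ be its expected number of actions, given the schedule. Its reward per action is $\hat g_t(s)=\mathbb EV_t(s)/\mathbb EN_t(s)$.

**Theorem 3.5.** *Let $\gamma=1$ and fix $\epsilon,\alpha_0\in(0,1)$. For all sufficiently large $n$ and all $\alpha\in[n^{-\epsilon/4},\alpha_0]$, random order satisfies the following, with $\kappa=\ln\frac1{1-\alpha}\cdot\ln n$.*

*(a) There is a connected $n$-state MDP on which, for every $t$,*

$$\Pr\big[g^{\pi_t}\le R((1-\epsilon)\kappa)\,g^*\big]\ge1-\epsilon.$$

*On the same MDP, $\limsup_t\hat g_t(s)\le R((1-\epsilon)\kappa)\,g^*$ for all $s$.*

*(b) On every connected $n$-state MDP, $\liminf_t\hat g_t(s)\ge R((1+\epsilon)\kappa)\,g^*$ for all $s$.*

*Proof.* See Appendix A.

For every fixed $\alpha\in(0,1)$, the fraction guaranteed by random order therefore tends to zero as $n$ grows. Keeping it bounded away from zero requires $\alpha=\mathcal O(1/\log n)$.

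## 4 Proofs

### 4.1 Key idea of the proofs

Values grow during the run, so a recently updated state looks better than an equivalent stale one. If many states can move to one another, each backup selects a fresh successor. Their values then grow faster than their rewards justify.

All our examples consist of a *hub* $0$ and $m=n-1$ *decoys*, with parameters $c,\beta,\eta\in(0,1)$.

- The hub pays $1$. It stays put with probability $1-\eta$, and otherwise moves to a uniform decoy.
- A decoy may *move* to any chosen decoy, with reward $c$.
- A decoy may also *exit*, with reward $0$. This leads to the hub with probability $\beta$, and otherwise to a uniform decoy.

If equal action sets are wanted, give the hub copies of its action with reward $0$. These are never greedy. Put

$$H=\frac1{1-\gamma(1-\beta-\eta)},\qquad g=\gamma\beta H,\qquad\delta=g-c.$$

We always take $\delta>0$. Let $h$ equal $H$ at the hub and $0$ elsewhere. Substitution gives $Th=h+g$, with every move worse than exiting by exactly $\delta$. So the unique optimal policy always exits. Its matrix is positive, and the MDP is connected. For $\gamma=1$ we have $g^*=g=\beta/(\beta+\eta)$. For $\gamma<1$ we have $V^*=h+g/(1-\gamma)$.

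Let $\bar V$ and $M$ be the mean and maximum of $V$ over the decoys. The best move is worth $c+\gamma M$, while exiting is worth at most $\gamma M+\gamma\beta(V(0)-M)$. Consequently,

$$\gamma\beta\,(V(0)-M)<c\quad\Longrightarrow\quad\text{no greedy policy exits.}\tag{2}$$

Call a policy that never exits *trapped*. For $\gamma=1$ it has gain $c$. For $\gamma<1$ it loses $\delta/(1-\gamma)$ at every decoy. Each lower bound thus reduces to bounding the lead of the hub.

### 4.2 Proof of Theorem 3.1

Suppose decoy $s$ is updated at step $t$ and increases by $\Delta(s)$. Then $\Delta(s)\ge\alpha(c+M_t-V_t(s))$ and $V_t(s)+\Delta(s)\le M_{t+1}$. Eliminating $V_t(s)$ gives

$$(1-\alpha)\Delta(s)+\alpha(M_{t+1}-M_t)\ge\alpha c.$$

Sum this over the $m_t\le b$ decoys in $\mathcal S_t$, and use $M_{t+1}\ge M_t$. The potential

$$\Phi_t=\frac{(1-\alpha)\bar V_t+(\alpha b/m)M_t}{\theta}\in[\bar V_t,M_t]$$

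then satisfies $\Phi_{t+1}-\Phi_t\ge\alpha cm_t/(\theta m)$.

Let $Z_t=V_t(0)-\Phi_t$ and $\xi_t=\mathbf 1\{0\in\mathcal S_t\}$. An update of the hub adds $\alpha(1-\eta(V_t(0)-\bar V_t))\le\alpha(1-\eta Z_t)$. Therefore $Z_0=0$ and

$$Z_{t+1}\le\max(Z_t,0)+\alpha f_t,\qquad f_t=\xi_t-\frac{c\,m_t}{\theta m}.\tag{3}$$

**(a)** Take $c=\theta$ and $\beta=c/3$. Take $\eta$ small enough that $g^*>\max(c,1-\epsilon)$. Iterating (3) gives

$$Z_t\le\alpha\max_{t_0\le t}\sum_{j=t_0}^{t-1}f_j.$$

A complete sweep contributes $0$ to this sum. There are at most two incomplete sweeps, and each contributes at most $1$. Hence $V_t(0)-M_t\le Z_t\le2$, and (2) shows that every $\pi_t$ is trapped.

**(b)** Some state has the smallest cumulative number of updates at infinitely many times. Make it the hub. Take $\theta<c<\min(1,\theta+\epsilon)$, and choose $\beta,\eta$ as in (a). Along those times,

$$\sum_{j<t}f_j\le\Big(1-\frac c\theta\Big)\frac1m\sum_{j<t}m_j\longrightarrow-\infty.$$

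By (3), $Z_t$ cannot be positive for all large $t$. Whenever $Z_t\le0$, the policy $\pi_t$ is trapped. ∎

### 4.3 Proof of Theorem 3.2

Consider a block of steps starting at time $t$ in which each state is updated once. Let $d$ be the total change of $V$ over the block. Every intermediate vector lies between $V_t$ and $V_t+\max d$. Monotonicity of $T$ gives

$$\alpha\rho_t\le d\le\alpha\rho_t+\alpha\max d.\tag{4}$$

In cyclic order this applies to $d=V_{t+n}-V_t$ for every $t$. By (1) and (4), $\max d\ge\alpha g^*$ and

$$g^{\pi_t}\ge\frac{\min d}\alpha-\max d=\frac{(1-\alpha)\max d-\mathrm{sp}(d)}\alpha\ge(1-\alpha)g^*-\frac{\mathrm{sp}(d)}\alpha.$$

For convergence, fix $t\bmod n$ and let $\Gamma$ be the map $V_t\mapsto V_{t+n}$. Then $\Gamma=\max_\pi\Gamma^\pi$, where $\Gamma^\pi$ performs the same updates with the actions of $\pi$. Each $\Gamma^\pi$ is affine, with a stochastic matrix

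$$Q^\pi\ge(1-\alpha)I+\alpha(1-\alpha)P^\pi.$$

So $\Gamma$ is the Bellman operator of a finite MDP in which every policy is aperiodic. This MDP is communicating because $P^*$ is irreducible, so its optimal gain $\lambda$ is constant.

Schweitzer and Federgruen proved that, in a finite MDP whose policies are all aperiodic, $\Gamma^kV-k\lambda$ converges for every $V$ [13], and that the convergence is geometric [14]. Hence $\mathrm{sp}(d)\to0$ geometrically. ∎

### 4.4 Proofs of Theorems 3.3 and 3.4

Take two decoys, $\beta=\eta=1/6$ and $\gamma\in[0.9,1]$. Then $H\le3$, $g=\gamma/(6-4\gamma)\in[3/8,1/2]$, and all entries of $P^*$ are at least $1/12$. Define

$$\zeta=1-\gamma+\gamma/6,\qquad u=c-(1-\gamma)\bar V,\qquad w=1-c-\zeta\,(V(0)-\bar V).$$

Initially $w=1-c\ge1/2$.

**Lemma 4.1.** *If $w>3\delta$, every greedy policy is trapped. If $u\ge0$ at the start of a sequential sweep with learning rate $\alpha$, then at its end*

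$$w'\ge(1-\alpha\zeta)\,w+\alpha\zeta\cdot\frac{\alpha\gamma u}4.\tag{5}$$

*Proof.* If a greedy policy exits, (2) gives $V(0)-\bar V\ge c/(\gamma\beta)=H-6\delta/\gamma$. Since $1-\zeta H=g$, this implies $w\le\delta+6\zeta\delta/\gamma\le3\delta$.

For (5), let the decoy updated first start at $\bar V+x$, and the other at $\bar V-x$. Their increments satisfy

$$\Delta_1\ge\alpha(u+\gamma|x|-x),\qquad\Delta_2\ge\alpha\big(u+(1+\gamma)x+\gamma\Delta_1\big),$$

where the second inequality uses the move to the first decoy. Thus

$$\Delta_1+\Delta_2\ge\alpha u(2+\alpha\gamma)+\alpha\gamma\big[(1+\alpha\gamma)|x|+(1-\alpha)x\big].$$

The bracket is nonnegative, so the mean increment is $\bar\Delta\ge\alpha u(1+\alpha\gamma/2)$.

The residual of the hub equals $u+w$ at the start of the sweep. It rises by at most $\gamma\bar\Delta/6$ before the hub is updated. So the hub's increment is $\Delta_0\le\alpha(u+w+\gamma\bar\Delta/6)$, and

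$$w'=w+\zeta(\bar\Delta-\Delta_0)\ge(1-\alpha\zeta)w+\alpha\zeta u\Big[\Big(1-\frac{\alpha\gamma}6\Big)\Big(1+\frac{\alpha\gamma}2\Big)-1\Big].$$

The last bracket is at least $\alpha\gamma/4$. ∎

**Theorem 3.3(a).** Take $\gamma=1$ and $\delta=2\epsilon$, so that $u=c\ge1/3$. If $w\ge v$ with $v\in[0,1]$, then (5) gives, for every $\alpha\in[0,1]$,

$$w'\ge v-\frac{\alpha v}6+\frac{\alpha^2}{72}\ge v-\frac{v^2}2\ge\frac v{1+v}.$$

After $k$ sweeps we therefore have $w\ge1/(k+2)$. While $k+2<1/(6\epsilon)$, the greedy policy is trapped and loses $2\epsilon$. ∎

**Theorem 3.4.** Take $\delta=2\epsilon(1-\gamma)\le\alpha/40$. If $V\le V^*-x$ for a scalar $x\ge0$, then after one update $V\le V^*-(1-\alpha(1-\gamma))x$. Initially this holds with $x=g/(1-\gamma)$. So after $k$ sweeps, for $k$ in the stated range,

$$u+\delta\ge g\,(1-\alpha(1-\gamma))^{3k}\ge\tfrac38e^{-4\alpha(1-\gamma)k}\ge15\delta/\alpha.$$

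Hence $u\ge14\delta/\alpha$ and $\alpha\gamma u/4>3\delta$. By (5) and induction, $w>3\delta$ throughout this range. The greedy policy is trapped and loses $\delta/(1-\gamma)=2\epsilon$. ∎

**Synchronous VI.** Suppose all entries of $P^*$ are at least $p$, and let $e=V-h$. From $\gamma P^*e\le TV-Th\le\gamma\max e$ we obtain

$$\mathrm{sp}(TV-h)\le(1-p)\,\mathrm{sp}(V-h).\tag{6}$$

In both examples this gives $\mathrm{sp}(T^k0-h)\le3(11/12)^k$. The greedy policy is optimal once this is below $\delta$, which takes $\mathcal O(\log(1/\delta))$ iterations.

**Theorem 3.3(b).** Let $x_k=\mathrm{sp}(V-h)$ after $k$ sweeps, and put $j=k+16/p^2$. Then $\alpha_k=4/(pj)\le p/4$. At the start of sweep $k$ we have $\max\rho\le1+x_k$, so (4) gives $\max d\le2\alpha_k(1+x_k)$. Combining (4) and (6),

$$x_{k+1}\le(1-p\alpha_k)x_k+2\alpha_k^2(1+x_k)\le\Big(1-\frac2j\Big)x_k+\frac{32}{p^2j^2}.$$

Applying (6) at $V=0$ gives $x_0=\mathrm{sp}(h)\le1/p$. Induction now yields $x_k\le32/(p^3j)$. By (1), the loss is at most $\mathrm{sp}(\rho)\le2x_k$. ∎

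## 5 Conclusion

The speed-up that connectedness gives synchronous VI does not survive asynchronous updates. Cyclic order is worst-case optimal among single-state schedules, with gain ratio $1-\alpha$, and random order can be far worse.

For random order, our matching guarantee concerns the replay policy. We have not determined whether the last greedy policy can be worse still. Algorithms that subtract a gain estimate, such as those in [6, 7], are outside the scope of our lower bounds.

## References

[1] A. Mustafin, A. Olshevsky, I. Ch. Paschalidis. On value iteration convergence in connected MDPs. arXiv:2406.09592, 2024.

[2] A. Mustafin, S. Colla, A. Olshevsky, I. Ch. Paschalidis. Analysis of value iteration through absolute probability sequences. arXiv:2502.03244, 2025.

[3] A. Mustafin, X. Sheng, D. Baumann. Revisiting value iteration: unified analysis of discounted and average-reward cases. arXiv:2510.23914, 2025.

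[4] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[5] E. L. Porteus, J. C. Totten. Accelerated computation of the expected discounted return in a Markov chain. *Operations Research* 26, 1978.

[6] D. P. Bertsekas. A new value iteration method for the average cost dynamic programming problem. *SIAM J. Control Optim.* 36, 1998.

[7] J. Abounadi, D. Bertsekas, V. S. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM J. Control Optim.* 40, 2001.

[8] Z. Chen. Non-asymptotic guarantees for average-reward Q-learning with adaptive stepsizes. Preprint, 2025.

[9] D. Antrobius, S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874, 2026.

[10] S. Thrun, A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.

[11] Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*, 2024.

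[12] A. R. Odoni. On finding the maximal gain for Markov decision processes. *Operations Research* 17, 1969.

[13] P. J. Schweitzer, A. Federgruen. The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Math. Oper. Res.* 2, 1977.

[14] P. J. Schweitzer, A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. *Adv. Appl. Probab.* 11, 1979.

[15] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[16] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13, 1998.

[17] W. B. Wu. Strong invariance principles for dependent random variables. *Ann. Probab.* 35, 2007.

## A Theorem proofs

### A.1 Preliminaries for Theorem 3.5

Write $q=1-\alpha=e^{-\sigma}$, so that $\kappa=\sigma\ln n$ and $\sigma e^{-\sigma}\le\alpha\le\sigma$.

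**The function $R$.** Put $\ell=\ln(1+z)$ in the definition of $R(x)$. Differentiation gives

$$\frac{dx}{d\ell}=\frac\ell{1-e^{-\ell}}-1\in[\ell/2,\ell],\qquad\frac{d\ln R}{dx}=-\frac1\ell.$$

Thus $R$ is well defined, $\sqrt{2x}\le\ell\le2\sqrt x$, and $-d\ln R/d\sqrt x\in[1,\sqrt2]$. Since $R(0+)=1$, it follows that $e^{-\sqrt{2x}}\le R(x)\le e^{-\sqrt x}$.

In the range of the theorem, $\sigma$ is bounded and $\sigma\ge n^{-\epsilon/4}$. In particular, $\sigma=o(\sqrt\kappa)$ uniformly in $\alpha$. So for large $n$ we have $R(\kappa)\ge n^{-1/2}$ and

$$\frac{R(x)}{R(x+\epsilon\kappa/2)}\ge e^{\epsilon\sqrt\kappa/6}>e^{5\sigma}\qquad\text{whenever }x+\epsilon\kappa/2\le2\kappa.\tag{7}$$

**Growth of the values.** Let $r^*$ be the reward vector of the optimal policy. Averaging the update over $s_t$ gives $\mathbb EV_{t+1}\ge(1-\frac\alpha n)\mathbb EV_t+\frac\alpha n(r^*+P^*\mathbb EV_t)$. By induction,

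$$\mathbb EV_t\ge h-\max h+\alpha g^*t/n.\tag{8}$$

**Ages.** Extend the independent sequence $(s_t)$ to negative times. Define the *age* of state $s$ by

$$Y_t(s)=\sum_{i\ge0}q^{\#\{j\,:\ t-i\le j<t,\ s_j=s\}}.$$

This process is stationary. It satisfies $Y_{t+1}(s)=qY_t(s)+1$ if $s=s_t$, and $Y_{t+1}(s)=Y_t(s)+1$ otherwise.

Each age has the law of $Y=\sum_{j\ge0}q^jG_j$, where the $G_j$ are independent geometric variables on $\{1,2,\dots\}$ with mean $n$. In particular, $Y$ has all moments and $\alpha\|Y\|_2\le2n$.

**Lemma A.1.** *For $x>0$ and $J=x/\sigma+2\sqrt x$,*

$$\Pr\big[\alpha Y\le(n-1)e^{-\sigma}R(x)\big]\le e^{-x/\sigma},\qquad\Pr\big[\alpha Y\le ne^\sigma R(x)+1\big]\ge\tfrac1{10}e^{-J-\sqrt{8J}}.$$

*Proof.* Write $G_j=\lceil E_j/\ln\frac n{n-1}\rceil$ with independent standard exponentials $E_j$. Then $(n-1)E_j\le G_j\le nE_j+1$. With $S=\sum_jzq^jE_j$, this gives

$$(n-1)\,\alpha S/z\le\alpha Y\le n\,\alpha S/z+1.\tag{9}$$

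For an increasing $f\ge0$, the sum $\sum_jf(zq^j)$ lies between $I=\sigma^{-1}\int_0^zf(v)\,dv/v$ and $I+f(z)$. Put

$$w_j=\frac{zq^j}{1+zq^j},\qquad\mu=\sum_jw_j,\qquad\psi=-\ln\mathbb Ee^{-S}=\sum_j\ln(1+zq^j).$$

Taking $f$ to be $\ln(1+v)$, then $v/(1+v)$, then their difference, we get

$$\psi\ge(x+\ell)/\sigma,\qquad\mu\le(1+\sigma)\ell/\sigma,\qquad\psi-\mu\le x/\sigma+\ell\le J.$$

By (9), the first event of the lemma implies $S\le\ell/\sigma$. Chernoff's bound gives it probability at most $e^{\ell/\sigma-\psi}\le e^{-x/\sigma}$.

The second event is implied by $S\le\mu$. Tilt the law by the density $e^{\psi-S}$. Under the tilted law, $S$ is a sum of independent exponentials with means $w_j$. Its mean is $\mu$, and its variance is

$$\sum_jw_j^2\le2\sum_j\big(-\ln(1-w_j)-w_j\big)=2(\psi-\mu)\le2J.$$

This law is log-concave, and a log-concave variable is at most its mean with probability at least $1/e$ (Grünbaum's inequality, see [15]). By Chebyshev's inequality, the event $\mu-\sqrt{8J}\le S\le\mu$ therefore has tilted probability at least $1/e-1/4>1/10$. On this event $e^{S-\psi}\ge e^{-J-\sqrt{8J}}$. Undoing the tilt proves the claim. ∎

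### A.2 Proof of Theorem 3.5(a)

We use the MDP of Subsection 4.1.

**Choice of parameters.** Let $x=(1-\epsilon/2)\kappa$ and $y=(ne^\sigma R(x)+1)/\alpha$. Here $J=(1-\epsilon/2+o(1))\ln n$, so Lemma A.1 gives $\Pr[Y\le y]\ge n^{-1+\epsilon/3}$ for large $n$.

Let $y_t$ be the smallest age of a decoy at time $t$. The indicators $\mathbf 1\{s_j=s\}$ are negatively associated [16]. This implies that decreasing events determined by disjoint groups of them occur together with probability at most the product of their probabilities. Applied to the events $\{Y_t(s)>y\}$, it gives $\Pr[y_t>y]\le\exp(-n^{\epsilon/3}/2)$. By Cauchy–Schwarz, for large $n$,

$$\alpha\,\mathbb E(y_t-y)^+\le1/n.$$

Set $c_0=\alpha y/(n-1)$. Since $R(x)\ge n^{-1/2}$ and $\sigma\ge n^{-1/2}$, we have $c_0\le e^{4\sigma}R(x)$. By (7), $c_0<R((1-\epsilon)\kappa)$. We can therefore choose $c$ and $L\ge1$ with

$$c_0<c<R((1-\epsilon)\kappa)\,\frac L{L+1}.$$

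Set $\eta=\beta/L$, so that $g^*=L/(L+1)$. We will take $\beta$ small at the end. Put $\lambda=c/y$ and

$$F_t=\alpha\mathbf 1\{s_t=0\}-\lambda+\alpha\lambda(y_t-y)^+.$$

Because $c>c_0$, we have $\mathbb EF_t\le\alpha/n-\lambda(1-1/n)<0$.

**Growth of the decoys.** Let $\Psi_t$ be the minimum of $V_t(s)+\lambda Y_t(s)$ over the decoys. Considering the youngest decoy gives $M_t\ge\Psi_t-\lambda y_t$.

At a decoy that is not updated, $V+\lambda Y$ increases by $\lambda$. At an updated decoy it becomes at least $q\Psi_t+\alpha(c+M_t)+\lambda$. Hence

$$\Psi_{t+1}\ge\Psi_t+\lambda-\alpha\lambda(y_t-y)^+.\tag{10}$$

We also need to compare $\Psi_t$ with $M_t$ in the other direction. The inequality $\rho_t(0)\ge0$ gives $V_t(0)-\bar V_t\le1/\eta$. So every decoy has $TV_t(s)\le M_t+L$, and $M_{t+1}\le M_t+\alpha L$. An updated decoy becomes at least $qV_t(s)+\alpha M_t$. Induction using the age recursion now gives $M_t-V_t(s)\le\alpha LY_t(s)$ for every decoy. Therefore

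$$\Psi_t\ge M_t-\alpha L\max_sY_t(s).\tag{11}$$

**The lead of the hub.** Let $t_0\le t$ be the last time with $V_{t_0}(0)\le M_{t_0}$. It exists because $V_0=0$. An update of the hub at step $t_0$ leaves it at most $M_{t_0}+\alpha$. Each later update before time $t$ adds at most $\alpha$, since the hub is then above $\bar V$. Together with (10) and (11), this gives

$$V_t(0)-M_t\le\sup_{k\ge0}\Big[\sum_{j=t-k}^{t-1}F_j+\alpha L\max_sY_{t-k}(s)+\lambda y_t\Big].\tag{12}$$

The law of the right side depends on neither $t$ nor $\beta$.

We use the following consequence of Burkholder's inequality [17]. Suppose $F_j$ is a fixed function of the i.i.d. variables $s_j,s_{j-1},\dots$, and resampling $s_{j-i}$ changes $F_j$ by at most $d_i$ in $L^6$. Then, for an absolute constant $C$,

$$\Big\|\sum_{j=1}^k(F_j-\mathbb EF_j)\Big\|_6\le C\sqrt k\sum_id_i.$$

In our case, resampling $s_{j-i}$ changes $Y_{j-i+1}(s)$ by at most $Y_{j-i}(s)$. Every later update of $s$ multiplies this change by $q$. So $d_i$ decays geometrically. Markov's inequality and a union bound in (12) give, for $D\ge1$,

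$$\Pr[V_t(0)-M_t\ge D]\le\sum_{k\ge0}\frac{C'(k+1)^3}{(D+k|\mathbb EF_0|)^6}=\mathcal O(D^{-2}),$$

with constants independent of $t$ and $\beta$.

Take $D=c/\beta$. By (2), for all small $\beta$ the policy $\pi_t$ is trapped except with probability at most $C''\beta^2$, uniformly in $t$. Since $c<R((1-\epsilon)\kappa)g^*$, this proves the first claim.

**The replay policy.** Outside the hub it earns at most $c$ per action. It can enter the hub only through a step $j$ at which $\pi_j$ is not trapped. Each stay there lasts at most $1/\eta=L/\beta$ actions in expectation. Thus

$$\mathbb EV_t(s)\le c\,\mathbb EN_t(s)+(1+C''\beta^2t)\,L/\beta.$$

Rewards are at most $1$, so $N_t\ge V_t$. By (8), $\limsup_t\hat g_t(s)\le c+\mathcal O(\beta)$. Taking $\beta$ small proves the second claim. ∎

### A.3 Proof of Theorem 3.5(b)

We have $N_0=0$. At step $t$ only coordinate $s_t$ changes, and

$$N_{t+1}(s_t)\le qN_t(s_t)+\alpha(1+\max N_t).$$

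Let $x=(1+\epsilon/2)\kappa$ and $y=(n-1)e^{-2\sigma}R(x)/\alpha$. Define

$$B_{-1}=\max_sY_0(s)/y,\qquad B_t=\max\{B_{t-1},\ \max N_t-t/y\}.$$

We claim that

$$N_t(s)\le1+B_{t-1}+\frac{t-Y_t(s)}y.\tag{13}$$

This holds at $t=0$. If $s$ is not updated at step $t$, then neither $N_t(s)$ nor $t-Y_t(s)$ changes. If it is updated, then

$$N_{t+1}(s)\le1+B_t+\frac{t-qY_t(s)}y=1+B_t+\frac{t+1-Y_{t+1}(s)}y.$$

This proves (13).

Only the updated coordinate can raise $B$. By (13),

$$B_{t+1}-B_t\le\big(1-Y_{t+1}(s_t)/y\big)^+\le\mathbf 1\{qY_t(s_t)<y\}.$$

The state $s_t$ is independent of $Y_t$, so Lemma A.1 bounds the expectation of this indicator by $n^{-1-\epsilon/2}$. Since $N_t(s)\le B_t+t/y$,

$$\limsup_t\frac{n}{\alpha t}\,\mathbb EN_t(s)\le\frac n{\alpha y}+\frac{n^{-\epsilon/2}}\alpha\le\frac{e^{4\sigma}}{R(x)}+\sigma\le\frac{e^{5\sigma}}{R(x)}\le\frac1{R((1+\epsilon)\kappa)},$$

where the last step is (7). Combining this with (8) gives $\liminf_t\hat g_t(s)\ge R((1+\epsilon)\kappa)\,g^*$. ∎
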